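\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\rn}{\mathrm{rn}}

\title{Orbits of Monotone Boolean Functions Obey Sperner's Bound\\ up to an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $O(\log^* m)$, how many distinct points an orbit of a monotone function $f:\{0,1\}^m\to\{0,1\}^m$ can have. Sperner's theorem limits the periodic part of an orbit to $\binom{m}{\lfloor m/2\rfloor}$ points, but it does not apply to the transient, which need not be an antichain. Our main theorem bounds the whole orbit by $O\bigl(\binom{m}{\lfloor m/2\rfloor}\log^* m\bigr)=O(2^m\log^* m/\sqrt m)$.

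The question comes from Pauly's parameterized games. It follows that in such a game with one counter, $m$ counter vertices and a prefix-independent winning condition, only the first $O(2^m\log^* m/\sqrt m)$ parameter values need to be examined. Reachability games of size $O(m\log^2 m)$ attain this bound up to the factor $O(\log^* m)$. We obtain the same bound, with the same accuracy, for determinizing alternating automata without negation over a one-letter alphabet.

The proof follows the gaps between comparable points of an orbit. We show that if an orbit is much longer than Sperner's bound, then these gaps have to become large, and from then on they grow like a tower of exponentials.
\end{abstract}

\section{Introduction}
Iterating a monotone function on the subsets of an $m$-element set is a basic operation in the theory of games and automata. Started from the empty set, the iteration becomes stationary within $m$ steps. From other starting points it can take exponentially long to repeat itself. The cycle that it eventually enters is well understood. A cycle is an antichain, so by Sperner's theorem it has at most
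\[
B:=\binom{m}{\lfloor m/2\rfloor}=\Theta\bigl(2^m/\sqrt m\bigr)
\]
points, and this bound is attained \cite{aracena}.

This paper is about the time that can pass before the cycle is entered. The problem arises in the parameterized games of Pauly \cite{pauly}, where a counter is initialized with a parameter and can only be decremented. As the parameter grows, the set of counter vertices from which Player 1 wins runs through an orbit of a monotone function. Pauly calls the largest number of points on an orbit the \emph{repetition number} of the function. He notes that it can be as large as $B$, bounds it by $2^m$, and asks how large it can be for functions defined by games of a given size \cite[Open Question 14]{pauly}.

Sperner's theorem does not answer this. For instance, the monotone function
\[
f(z_1,z_2,z_3)=\bigl(z_2,\ z_1\vee(z_2\wedge z_3),\ z_2\vee(z_1\wedge z_3)\bigr)
\]
has the orbit
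\[
100\ \longrightarrow\ 010\ \longrightarrow\ 101\ \longrightarrow\ 011\ \longrightarrow\ 111 ,
\]
with five points although $B=3$. This orbit runs through one antichain and then through another one above it. The cube has about $\sqrt m$ levels of size comparable to $B$, so one might expect larger examples of this kind to visit a constant fraction of all points.

We show that they cannot: the repetition number of every monotone function is $O(B\log^* m)$ (Theorem \ref{theo:main}). Section \ref{sec:games} derives a nearly optimal parameter bound for games with one counter, and answers Pauly's question up to the factor $O(\log^* m)$ for all sizes above a constant multiple of $m\log^2 m$. Section \ref{sec:automata} treats unary alternating automata.

The central notion in the proof is that of a layered orbit (Section \ref{sec:layered}). Once a point of an orbit is contained in the point $\delta$ steps later, the same is true of all later points. The orbit then splits into layers of length $\delta$, each matched to the next by inclusions, and we study how many elements these inclusions add. A count of maximal chains shows that this gap cannot stay small for many layers, unless $\delta$ is much smaller than $B$. The main work is to show that a large gap forces an exponentially larger gap a bounded number of layers later (Section \ref{sec:proof}). No gap exceeds $m$, and this is where $\log^* m$ comes from.

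\subsection{Related work}
Iterated monotone functions are also studied under the name of monotone or cooperative boolean networks. Sontag \cite{sontag} discusses the antichain bound for their cycles, and Just and Enciso \cite{just} obtain exponentially long cycles with only two inputs per coordinate. For asynchronous updates, Melliti, Regnault, Richard and Sen\'e \cite{melliti} show that reaching a given fixed point can take exponentially many steps. Lemmens and Scheutzow \cite{lemmens} prove the bound $B$ for the periods of monotone, additively homogeneous maps on $\mathbb{R}^m$; see \cite{akian} for extensions. All the upper bounds just mentioned concern cycles. We are not aware of an earlier bound of the form $o(2^m)$ for entire orbits.

Two of our tools are borrowed from extremal set theory. The counting with random permutations in Proposition \ref{prop:small} and Lemma \ref{lemma:volume} follows Lubell \cite{lubell} and Bollob\'as \cite{bollobas}. The families of disjoint cubes in Section \ref{sec:proof} come from skew set-pair systems as in \cite{frankl}.

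\section{Introducing orbits}
\label{sec:orbits}
We identify $\{0,1\}^m$ with the power set of $[m]=\{1,\ldots,m\}$. Logarithms are to base $2$, and $\log^* m$ is the number of times the logarithm must be applied to $m$ to reach a value of at most $1$. All constants hidden in $O$-notation are absolute. Intervals such as $[a,b)$ consist of integers, and $a^+=\max(a,0)$.

\begin{definition}
A function $f:\{0,1\}^m\to\{0,1\}^m$ is \emph{monotone} if $y\subseteq z$ implies $f(y)\subseteq f(z)$. The \emph{orbit} of $x_0$ is the sequence $x_t=f^t(x_0)$. A point $z$ is \emph{periodic} if $f^p(z)=z$ for some $p\ge1$. The \emph{repetition number} $\rn(f)$ is the largest number of distinct points on an orbit of $f$.
\end{definition}

\begin{observation}
\label{obs:persist}
A sequence $(x_t)_{t\in\N}$ is an orbit of a monotone function iff its inclusions \emph{persist}, meaning that $x_s\subseteq x_t$ implies $x_{s+1}\subseteq x_{t+1}$ for all $s,t$. For the backward direction, take $f(z)=\bigcup\{x_{t+1}\mid x_t\subseteq z\}$.
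\end{observation}

We use persistence throughout, usually without mention. Our main result is:

\begin{theorem}
\label{theo:main}
There is a constant $C$ such that for all $m\geq2$, every monotone $f:\{0,1\}^m\to\{0,1\}^m$ satisfies
\[
\rn(f)\le C\binom{m}{\lfloor m/2\rfloor}\log^* m .
\]
\end{theorem}

The following example shows that the theorem is optimal up to the factor $O(\log^* m)$, and also that Sperner's bound itself fails for orbits in every dimension $m\ge3$. The underlying set family is the one used by Katona and Tarj\'an \cite{katona}, built from a code of Graham and Sloane \cite{graham}.

\begin{example}
\label{ex:lower}
Let $m\ge3$ and $k=\lfloor m/2\rfloor$. Classify the $(k+1)$-sets by the sum of their elements modulo $m$, and let $c_1,\ldots,c_N$ be a largest class. Then $N\geq B/(m+2)$, and no $k$-set lies in two of the $c_i$. Let $c_i^1,\ldots,c_i^{k+1}$ be the $k$-subsets of $c_i$. List the $k$-sets lying in no $c_i$ in any order, and continue with
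\[
c_1^1,\ldots,c_N^1,\quad\ldots,\quad c_1^{k+1},\ldots,c_N^{k+1},\quad c_1,\ldots,c_N,\quad [m],[m],\ldots
\]
The only strict inclusions not involving $[m]$ are $c_i^j\subseteq c_i$, and these persist. So there is a monotone $f$ with $\rn(f)>\bigl(1+\frac1{m+2}\bigr)B$.
\end{example}

Theorem \ref{theo:main} is trivial for bounded $m$, so in Sections \ref{sec:layered} and \ref{sec:proof} we assume that $m$ exceeds a suitable absolute constant. Besides Sperner's theorem we need two standard facts. In a uniformly random permutation of $[m]$, any given set forms an initial segment with probability at least $1/B$. Moreover, at most $2^{0.82m}$ subsets of $[m]$ have more than $3m/4$ elements.

\section{Layered orbits}
\label{sec:layered}

\begin{definition}
\label{def:layered}
Let $\delta$ and $K$ be positive integers with $B/m^{4/3}\le\delta\le B$. An orbit $(x_t)_{t\in\N}$ of a monotone function $f$ is \emph{$(\delta,K)$-layered} if
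\begin{enumerate}
\item $x_0\subseteq x_\delta$;
\item $x_{K\delta}$ is not periodic, so that $x_0,\ldots,x_{K\delta}$ are distinct and none of them is periodic;
\item if $s<t\le K\delta$ and $x_s,x_t$ are comparable, then $t-s\geq0.99\,\delta$.
\end{enumerate}
We write $\beta=B/\delta$, and call $[i\delta,(i+1)\delta)$ the $i$-th \emph{layer}.
\end{definition}

Fix such an orbit. For arbitrary $s,t$ put $\Delta(s,t)=|x_t|-|x_s|$. We write $s\prec t$ if $x_s\subsetneq x_t$, and call this an \emph{inclusion}. Its \emph{source} is $s$, its \emph{target} is $t$, its \emph{shift} is $t-s$ and its \emph{gap} is $\Delta(s,t)$. Its \emph{cube} is $\{z\mid x_s\subseteq z\subseteq x_t\}$, which has $2^{\Delta(s,t)}$ elements. Further, let
\[
\gamma(s)=\Delta(s,s+\delta),\qquad
\Lambda(s)=\frac1\delta\sum_{0\le n<\delta}|x_{s+n}|,\qquad
g_i=\Lambda((i+1)\delta)-\Lambda(i\delta).
\]
Thus $g_i$ is the average of $\gamma$ over the $i$-th layer. We have $\gamma(s)\ge0$ for all $s$, and $\gamma(s)\ge1$ for $s\le(K-1)\delta$. For $s\le t$, telescoping gives
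\begin{equation}
\label{eq:average}
\frac1\delta\sum_{0\le n<\delta}\Delta(s+n,t+n)=\Lambda(t)-\Lambda(s)=\frac1\delta\sum_{s\le a<t}\gamma(a).
\end{equation}
In particular, $\Lambda$ is non-decreasing.

\begin{lemma}
\label{lemma:forward}
If $s\prec t$, then $s<t$. If moreover $t\le K\delta$, then the cube of $s\prec t$ contains no periodic point.
\begin{proof}
By persistence, $s\prec t$ implies $\Lambda(s)<\Lambda(t)$, and hence $s<t$. Suppose that $x_s\subseteq z\subseteq x_t$ with $z$ periodic. Choose $p>t$ with $f^p(z)=z$. Then $x_{s+p}\subseteq z\subseteq x_t$. By the first claim this inclusion is not strict, so $x_t=x_{s+p}$ is periodic, and $t>K\delta$.
\end{proof}
\end{lemma}

We first show that gaps cannot remain small. The reason is that elements which a point has gained in the past are restored by $f^\delta$ after they are deleted. This produces many sets from which the point can almost be recovered.

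\begin{proposition}
\label{prop:small}
For $2\le i<K$ we have $i=O\bigl(\sqrt\beta\,(g_i+g_{i+1})\bigr)$.
\begin{proof}
Let $\sigma(z)=z\cup f^\delta(z)$. This function is monotone and satisfies $\sigma(x_t)=x_{t+\delta}$. Put $F=2(g_i+g_{i+1})$. At least half of the times $t$ in the $i$-th layer satisfy $\gamma(t)+\gamma(t+\delta)\le F$. Of these we keep the ones that are among the first $\lfloor0.99\,\delta\rfloor$ times of the layer and have $|x_t|\le3m/4$. Since $\delta\ge B/m^{4/3}$, at least $\delta/3$ remain. The corresponding sets $x_t$ form an antichain $W$, and $|\sigma^2(w)\setminus w|\le F$ for all $w\in W$.

For $w=x_t\in W$ consider the chain $y_0\subsetneq\cdots\subsetneq y_i=w$ given by $y_j=x_{t-(i-j)\delta}$. Call $(w,q)$ a \emph{deletion} if $q$ is a two-element subset of $w\setminus y_0$. There are at least $\frac\delta3\binom i2$ deletions. If $y_0\subseteq z$ and $w\not\subseteq z$, take the least $j$ with $y_j\not\subseteq z$. Then $\sigma(z)\supseteq\sigma(y_{j-1})=y_j$, so $\sigma(z)$ contains more elements of $w$ than $z$ does. Hence every deletion satisfies
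\[
w\subseteq\sigma^2(w\setminus q).
\]

Say that a permutation of $[m]$ \emph{realizes} $(w,q)$ if $w\setminus q$ is an initial segment and both elements of $q$ are in the last $\lfloor m/4\rfloor$ positions. A random permutation does so with probability at least $1/(20B)$.

Now fix a permutation realizing some deletion, and among the realized deletions choose $(w^*,q^*)$ with the longest initial segment $z^*=w^*\setminus q^*$. For every realized $(w,q)$ we have $q\subseteq\sigma^2(w\setminus q)\subseteq\sigma^2(w^*)$. Also $q\cap z^*=\emptyset$, because $|z^*|\le3m/4$. So $q$ lies in the set $\sigma^2(w^*)\setminus z^*$, which has at most $F+2$ elements. Two realized deletions with the same $q$ have comparable first components, and are therefore equal. Thus a permutation realizes at most $(F+2)^2/2$ deletions. Taking expectations gives $i(i-1)\le60\,\beta\,(F+2)^2$, and the claim follows as $F\ge2$.
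\end{proof}
\end{proposition}

For the rest of this section let $K\ge21$, and put
\[
G=g_0+\cdots+g_{19}=\Lambda(20\delta)-\Lambda(0),
\]
so that $20\le G\le m$. We call an inclusion \emph{early} if its target is at most $10\delta$. If $u$ is the shift of an early inclusion, then $a\prec a+u$ for all $a\in[10\delta,11\delta)$, and \eqref{eq:average} yields
\begin{equation}
\label{eq:future}
\frac1\delta\sum_{10\delta\le a<11\delta}\Delta(a,a+u)\le G .
\end{equation}
This bound on future gaps confines the early cubes to a small part of $\{0,1\}^m$.

\begin{lemma}
\label{lemma:volume}
Let $R_h$ be the union of the cubes of all early inclusions with gap at most $h$. Then $|R_h|=O((G+h)B)$.
\begin{proof}
We may assume that $G+h\le\sqrt m$, as $2^m=O(\sqrt m\,B)$. Let $S$ be the set of shifts of early inclusions. By \eqref{eq:future} there is an $a\in[10\delta,11\delta)$ such that $\Delta(a,a+u)\le2G$ for at least half of all $u\in S$. The sets $x_{a+u}$ are distinct supersets of $x_a$, so $|S|\le2(m+1)^{2G}$.

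Let $z\in R_h$, and fix $s\le10\delta$ with $x_s\subseteq z$. Every $z'\in R_h$ with $z\subsetneq z'$ arises by removing at most $h$ elements from some $x_t$ with $t\le10\delta$, and then $t-s\in S$. So there are at most $|S|(m+1)^h\le m^{3(G+h)}$ such $z'$.

Let $R'=\{z\in R_h\mid |z|\le3m/4\}$ and $k=\lceil10(G+h)\rceil\le11\sqrt m$. Given a permutation of $[m]$, call $z\in R'$ \emph{final} if it is an initial segment and no initial segment with at least $|z|+k$ elements lies in $R'$. At most $k$ sets are final. Choose the permutation at random, conditioned on $z$ being an initial segment. A given $z'\supseteq z$ with $|z|+k\le|z'|\le3m/4$ is then an initial segment with probability
\[
\binom{m-|z|}{|z'|-|z|}^{-1}\le\Bigl(\frac{4k}m\Bigr)^k\le m^{-k/3}.
\]
Since $m^{3(G+h)-k/3}\le\frac12$, every $z\in R'$ is final with unconditional probability at least $1/(2B)$. Hence $|R'|\le2kB$. Finally, $|R_h\setminus R'|\le2^{0.82m}\le B$.
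\end{proof}
\end{lemma}

We now fix four parameters:
\[
Q=\lceil100\,\beta G\rceil,\qquad P=\lfloor\delta/Q^4\rfloor,\qquad\varepsilon=\delta/Q^6,\qquad E=\lceil c\log Q\rceil .
\]
Here $P$ is the length of a short time window, $\varepsilon$ bounds numbers of exceptional times, and $E$ is the error that we allow in gaps. As $Q$ is at most polynomial in $m$ while $\delta$ is exponential, we have $P\ge\delta/(2Q^4)\ge10\varepsilon$. Lemma \ref{lemma:volume} gives $|R_{k+j}|=O(jQ\delta)$ for $k\le G$ and $j\ge1$. We can therefore choose the absolute constant $c\geq1$ so large that
\begin{equation}
\label{eq:tail}
\sum_{j>E}j\,2^{1-j}\,|R_{k+j}|\le\varepsilon\qquad\text{for all integers }0\le k\le G .
\end{equation}

\begin{lemma}
\label{lemma:disjoint}
Consider a family of early inclusions whose cubes become pairwise disjoint when the top element is removed from each. Then at most $\varepsilon$ of them have a gap above $E$.
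\begin{proof}
At most $|R_j|/(2^j-1)\le2^{1-j}|R_j|$ of them have gap $j$. Apply \eqref{eq:tail} with $k=0$.
\end{proof}
\end{lemma}

The next lemma says that gaps hardly shrink over time. It is important that it holds for \emph{every} inclusion $s\prec t$, with exceptions only among the earlier ones.

\begin{lemma}
\label{lemma:shrink}
Let $s\prec t$ with $t\le21\delta$. Then
\[
\sum_n\bigl(\Delta(s-n,t-n)-\Delta(s,t)-E\bigr)^+\le\varepsilon ,
\]
where $n$ ranges over all $n\in[0,s]$ for which $s-n\prec t-n$ is an early inclusion.
\begin{proof}
Suppose that the sum is not empty, and put $k=\Delta(s,t)$. We may assume $k\le G$. Indeed, by \eqref{eq:future} there is an inclusion with the same shift, with source in $[10\delta,11\delta)$ and with gap at most $G$, and if $k>G$ then passing to it can only increase the sum.

Let $N_j$ count the $n$ in the sum with $\Delta(s-n,t-n)=k+j$. For such an $n$ and any $z$ in the cube of $s-n\prec t-n$, we have $z\in R_{k+j}$, and $f^n(z)$ lies in the cube of $s\prec t$. The map
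\[
(n,z)\longmapsto\bigl(z,f^n(z)\bigr)
\]
is injective: if $f^n(z)=f^{n'}(z)$ with $n<n'$, then $f^n(z)$ is periodic, contrary to Lemma \ref{lemma:forward}. So $N_j2^{k+j}\le|R_{k+j}|\,2^k$, and \eqref{eq:tail} completes the proof.
\end{proof}
\end{lemma}

Averaging over $\delta$ consecutive values of $n$ and using \eqref{eq:average}, we obtain two consequences:
\begin{align}
\gamma(a)&\ge g_0-E-1&&\text{for }\delta\le a\le9\delta,\label{eq:gamma}\\
\Delta(s,t)&\ge\Lambda(t-\delta)-\Lambda(s-\delta)-E-1&&\text{if }s-\delta\prec t-\delta\text{ and }t\le10\delta.\label{eq:old}
\end{align}

Lemma \ref{lemma:shrink} is of no use for a shift that has only just appeared, since there are no earlier inclusions with that shift. We get around this by moving the inclusion one layer ahead. For that we need $\gamma$ not to have increased much just before the target.

\begin{definition}
Let $P\le p\le\delta$. A time $t\in[\delta,9\delta]$ is \emph{$p$-steady} if $\gamma(t)\le\gamma(t-n)+E$ for all $n\in[0,p)$.
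\end{definition}

\begin{lemma}
\label{lemma:steady}
All but at most $2Gp$ times in $[\delta,9\delta]$ are $p$-steady.
\begin{proof}
For $t\le9\delta$ let $\mu(t)=\min\{\gamma(a)\mid t\le a<11\delta\}$. This function is non-decreasing, and its values are integers between $1$ and $g_{10}\le G$. If $t$ is not $p$-steady, then $\gamma(t)>\mu(t-p)+E$. Hence $\mu(t)>\mu(t-p)$ or $\gamma(t)>\mu(t)+E$. The first alternative holds for at most $Gp$ times.

For a value $v$ of $\mu$, let $a$ be the last time before $11\delta$ with $\gamma(a)=v$. All $t$ with $\mu(t)=v$ satisfy $t\le a$. By Lemma \ref{lemma:shrink} applied to $a\prec a+\delta$, at most $\varepsilon$ of them have $\gamma(t)>v+E$. So the second alternative holds for at most $G\varepsilon\le Gp$ times.
\end{proof}
\end{lemma}

\begin{lemma}
\label{lemma:history}
Let $s\prec t$, where $t$ is $p$-steady, $s\ge p$ and $\Delta(s,t)\le E$. Then
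\[
\sum_{0\le n<p}\bigl(\Delta(s-n,t-n)-4E\bigr)^+\le2\varepsilon ,
\]
whether or not the pairs $(s-n,t-n)$ are inclusions.
\begin{proof}
Expanding the definitions shows that
\begin{align*}
\Delta(s-n,t-n)-\Delta(s,t)={}&\bigl[\Delta(s+\delta-n,t+\delta-n)-\Delta(s+\delta,t+\delta)\bigr]\\
&+\bigl[\gamma(s-n)-\gamma(s)\bigr]+\bigl[\gamma(t)-\gamma(t-n)\bigr].
\end{align*}
The third bracket is at most $E$ by steadiness. For $n<p\le\delta$, both $s+\delta-n\prec t+\delta-n$ and $s-n\prec s+\delta-n$ are early inclusions. So by Lemma \ref{lemma:shrink}, for each of the first two brackets the excess over $E$ sums to at most $\varepsilon$.
\end{proof}
\end{lemma}

\section{Proving the main theorem}
\label{sec:proof}
We can now show that a large gap forces an exponentially larger one. The idea is that extremal shifts have disjoint cubes, and so mostly have small gaps. If the shifts near $\delta$ form an isolated cluster, we interpolate between its two ends to see that $\delta$ has small gaps as well. Otherwise there are many shifts near $\delta$. If $g_0$ were large, we could then go up along one of these and come back down along the least shift, and in this way reach ever larger sets.

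\begin{proposition}
\label{prop:growth}
If $K\ge21$, every $(\delta,K)$-layered orbit satisfies
\[
g_0=O\bigl(\log(\beta\,(g_0+\cdots+g_{19}))\bigr).
\]
\begin{proof}
We keep the notation of Section \ref{sec:layered} and show that $g_0\le30E$. Assume otherwise. By \eqref{eq:gamma},
\begin{equation}
\label{eq:large}
\gamma(a)\ge28E\qquad\text{for }\delta\le a\le9\delta .
\end{equation}
Let $S_t$ be the set of shifts of the inclusions with target $t$. For $t\le K\delta$ these sets increase with $t$, and they contain $\delta$ once $t\ge\delta$. Cut each of the intervals $[\delta-2QP,\delta)$ and $(\delta,\delta+2QP]$ into $2Q$ blocks of $P$ consecutive integers. Note that $2QP\le\delta/100$.

\medskip
\noindent\textbf{Case 1: On each side of $\delta$, some block is disjoint from $S_{5\delta}$.}
Choose such a block on each side, and let $J$ be the interval strictly between them. It contains $\delta$. For $r\in[2\delta,3\delta)$ define
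\[
u_-(r)=\min\{u\in J\mid r+\delta-u\prec r+\delta\},\qquad u_+(r)=\max\{u\in J\mid r\prec r+u\}.
\]
Then $u_-(r)\le\delta\le u_+(r)$, the function $u_-$ is non-increasing, and $u_+$ is non-decreasing. We call $r+\delta-u_-(r)\prec r+\delta$ the \emph{short} inclusion of $r$, and $r\prec r+u_+(r)$ its \emph{long} inclusion. All their targets are at most $5\delta$.

Let $r<r'\le r+P$. If the cubes of the two short inclusions meet, then $r'+\delta-u_-(r')\prec r+\delta$. The shift of this inclusion is $u_-(r')-(r'-r)$, which is smaller than $u_-(r)$ and at least $\min J-P$. So it lies in the chosen block to the left of $J$, which is impossible. If the cubes of the two long inclusions meet, then $r\prec r'+u_+(r')$. Here the shift is larger than $u_+(r)$ and at most $\max J+P$, which is impossible as well.

Split $[2\delta,3\delta)$ into at most $3Q^4$ intervals of length at most $P$, and apply Lemma \ref{lemma:disjoint} twice in each. It follows that for all but $6Q^4\varepsilon=6\delta/Q^2$ values of $r$, both inclusions of $r$ have gap at most $E$. Put $p=Q^2P$. Both targets are strictly increasing functions of $r$. So by Lemma \ref{lemma:steady}, both are $p$-steady for all but $4Gp\le\delta/Q$ values of $r$. Fix an $r$ having all these properties, and write $u_\pm=u_\pm(r)$.

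The sources of the two inclusions differ by at most $2QP$. Hence Lemma \ref{lemma:history} provides an interval $I\subseteq[\delta,3\delta)$ of length at least $p-2QP$ such that
\begin{equation}
\label{eq:ends}
\sum_{a\in I}\bigl(\Delta(a,a+u)-4E\bigr)^+\le2\varepsilon\qquad\text{for both }u\in\{u_-,u_+\}.
\end{equation}
If $u_-=u_+$, then both equal $\delta$, and \eqref{eq:ends} contradicts \eqref{eq:large}. Otherwise let $\pi=u_+-u_-\le4QP$. Take any interval $[b,b+\pi)$. Move its first $\delta-u_-$ elements by $u_+$, and its remaining elements by $u_-$. This maps it bijectively onto $[b+\delta,b+\delta+\pi)$, and therefore
\[
\sum_{b\le a<b+\pi}\gamma(a)=\sum_{b\le a<b+\delta-u_-}\Delta(a,a+u_+)\ +\sum_{b+\delta-u_-\le a<b+\pi}\Delta(a,a+u_-).
\]
Disjoint intervals of length $\pi$ inside $I$ cover at least $p-6QP\ge P$ elements. By \eqref{eq:ends}, the average of $\gamma$ over these elements is at most $4E+4\varepsilon/P\le4E+1$. This contradicts \eqref{eq:large}.

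\medskip
\noindent\textbf{Case 2: On one side of $\delta$, every block meets $S_{5\delta}$.}
Picking a shift from every second block gives a set $U\subseteq S_{5\delta}$ of $Q$ shifts. They lie within $\delta/100$ of $\delta$ and are pairwise more than $P$ apart.

For $t\in[\delta,9\delta]$ let $v(t)=\min S_t$. This function is non-increasing, and $v(t)\geq0.99\,\delta$ by Definition \ref{def:layered}. Lemma \ref{lemma:disjoint} applies to the inclusions $t-v(t)\prec t$. Indeed, if $t<t'$ and some $z\ne x_t$ lies in both cubes, then $t'-v(t')\prec t$, and this inclusion has a shift below $v(t)$. Call $t$ \emph{good} if it is $2P$-steady and $\Delta(t-v(t),t)\le E$. By Lemmas \ref{lemma:disjoint} and \ref{lemma:steady}, at most $4GP+\varepsilon<QP$ times in $[\delta,9\delta]$ are not good.

Let $\rho=\lfloor\delta/40\rfloor$, and consider the averages
\[
\Phi(t)=\frac1P\sum_{0\le n<P}|x_{t-n}|,\qquad A(s)=\Lambda(s-\rho)-\Lambda(s-\delta)=\frac1\delta\sum_{s-\delta\le a<s-\rho}\gamma(a).
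\]
We claim that for every $s\in[6\delta,7\delta)$ there is an $s'\in[s,s+\rho]$ with
\begin{equation}
\label{eq:step}
\Phi(s')\ge\Phi(s)+A(s)-7E .
\end{equation}

The $Q$ intervals $[s+u,s+u+P)$ with $u\in U$ are disjoint subsets of $[\delta,9\delta]$, so one of them contains a good time $t'$. For the corresponding $u$, put $t=s+u$ and $s'=t-v(t')$. As $u\in S_{t'}$, we have $0\le s'-s=u-v(t')\le\delta/50\le\rho$.

For $n\in[0,P)$ we have $t-n-\delta\ge s-\rho\geq5\delta$. In particular $u\in S_{t-n-\delta}$, and \eqref{eq:old} gives
\[
\Delta(s-n,t-n)\ge\Lambda(t-n-\delta)-\Lambda(s-n-\delta)-E-1\ge A(s)-E-1 .
\]
Hence $\Phi(t)\ge\Phi(s)+A(s)-E-1$. Next apply Lemma \ref{lemma:history} to $t'-v(t')\prec t'$ with $p=2P$. Since $0\le t'-t<P$, its sum covers all pairs $(s'-n,t-n)$ with $n\in[0,P)$. Hence $\Phi(t)\le\Phi(s')+4E+1$. These two estimates prove \eqref{eq:step}.

Now choose $s_0\in[6\delta,6\delta+\rho)$ with $\Phi(s_0)$ maximal, and apply \eqref{eq:step} repeatedly, starting at $s_0$. By \eqref{eq:large} we have $A(s)>7E$, so every step increases $\Phi$, and in particular moves forward. We thus arrive at some $s_*\in[7\delta,7\delta+\rho)$. Let
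\[
M=\min\{\gamma(a)\mid6\delta+\rho\le a\le7\delta\}\ge28E .
\]
At least $19$ of the steps start at a time $s\ge6.5\,\delta$. For these, $A(s)\ge M(\delta/2-2\rho)/\delta\ge0.45M$, so each gains at least $0.2M$. It follows that $\Phi(s_*)\ge\Phi(s_0)+3M$.

On the other hand, $\Phi(s_*)-\Phi(s_*-\delta)$ is the average of $\gamma$ over $P$ times before $6\delta+\rho$. Lemma \ref{lemma:shrink}, applied to an inclusion $a\prec a+\delta$ attaining $M$, bounds this average by $M+E+1\le2M$. So $\Phi(s_*-\delta)>\Phi(s_0)$, contrary to the choice of $s_0$.
\end{proof}
\end{proposition}

\begin{corollary}
\label{corr:layers}
Every $(\delta,K)$-layered orbit satisfies $K=O(\log^* m+\beta^{3/4})$.
\begin{proof}
Let $h_i=\max(g_0,\ldots,g_i)\le m$. For $j<K$, the orbit of $x_{j\delta}$ is $(\delta,K-j)$-layered. So Proposition \ref{prop:growth} provides a constant $C_1$ with
\[
h_i\le C_1\log(20\,\beta\,h_{i+19})\qquad\text{for }0\le i\le K-21 .
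\]
In particular, $h_i\le2C_1\log h_{i+19}$ whenever $h_{i+19}\ge20\beta$. Starting from $m$, the map $y\mapsto2C_1\log y$ drops below a constant $C_2$ within $O(\log^* m)$ iterations. Hence either $K=O(\log^* m)$, or there is an $i$ with $3\le i\le K-21$ and $K-i=O(\log^* m)$ such that $h_{i+19}\le\max(20\beta,C_2)$. In the second case, one more application of the displayed inequality gives $h_i=O(\log2\beta)$. Proposition \ref{prop:small} then yields $i-1=O(\sqrt\beta\log2\beta)=O(\beta^{3/4})$.
\end{proof}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Take any orbit, and let $x_T$ be its first periodic point. Its cycle is an antichain, since $z\subsetneq f^u(z)$ would make $z,f^u(z),f^{2u}(z),\ldots$ an increasing sequence that never returns to $z$. So the orbit has at most $T+B$ points, and it remains to bound $T$. We may assume that $T>B$.

For $t\in[B,T)$ let $d(t)$ be the least value of $s'-s$ over all $s<s'\le t$ with $x_s$ and $x_{s'}$ comparable. By Sperner's theorem, $d(t)$ exists and is at most $B$. It is non-increasing in $t$. We split $[B,T)$ into phases $[t_j,t_{j+1})$ as follows. Let $t_0=B$. Given $t_j<T$, let $\delta_j=d(t_j)$, and let $t_{j+1}$ be the first time with $d(t_{j+1})<0.99\,\delta_j$, or $T$ if there is none. Then $\delta_j\le0.99^jB$.

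Let $K_j=\lfloor(t_{j+1}-1-t_j)/\delta_j\rfloor$. We claim that
\[
K_j=O\bigl(\log^* m+(B/\delta_j)^{3/4}\bigr).
\]
By persistence, $x_{t_j}$ and $x_{t_j+\delta_j}$ are comparable. We may assume that $x_{t_j}\subseteq x_{t_j+\delta_j}$, as the complements of the $x_t$ also form an orbit of a monotone function. The sets $x_{t_j+i\delta_j}$ with $i\le K_j$ then form a strictly increasing chain, so $K_j\le m$. This proves the claim if $\delta_j<B/m^{4/3}$. Otherwise $K_j=0$ or the orbit of $x_{t_j}$ is $(\delta_j,K_j)$-layered, and Corollary \ref{corr:layers} applies.

Phase $j$ has length at most $(K_j+1)\delta_j$. Summing two geometric series, we get
\[
T\le B+\sum_jO\bigl(\delta_j\log^* m+B^{3/4}\delta_j^{1/4}\bigr)=O(B\log^* m).\qedhere
\]
\end{proof}

\section{Application to parameterized games}
\label{sec:games}
We recall the model of \cite{pauly} in the case of one counter. The game is played on a finite graph whose vertices belong to Player 1, to Player 2, or to a set $V_c$ of \emph{counter vertices}. Each counter vertex has a green and a red outgoing edge. The counter starts at the parameter value $n$. At a counter vertex, the play takes the green edge and decrements the counter if it is positive, and takes the red edge otherwise. The winning condition is any prefix-independent set of infinite plays.

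For one counter, \cite[Theorem 5]{pauly} reduces the parameter values that need to be examined to those up to $2^{|V_c|}$. The proof below is the reduction of \cite[Lemma 16]{pauly}, combined with Theorem \ref{theo:main}. We make no claim about several counters, where the other counters can change between two accesses to a given one.

\begin{corollary}
\label{corr:games}
Consider a parameterized game with one counter, $m\ge2$ counter vertices and a prefix-independent winning condition. For every parameter value $n$ there is a value $n'=O(2^m\log^* m/\sqrt m)$ such that Player 1 wins from exactly the same vertices with $n$ as with $n'$.
\begin{proof}
For $z\subseteq V_c$, let $\mathcal G(z)$ be the game that ends as soon as a counter vertex is visited, with Player 1 winning iff that vertex is in $z$. Plays avoiding $V_c$ are judged by the original condition. Let $w_n$ be the set of counter vertices from which Player 1 wins with counter value $n$. By prefix-independence, she wins from a vertex with counter value $n$ iff she wins $\mathcal G(w_n)$ from there.

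Let $f(z)$ consist of the counter vertices from whose green successor she wins $\mathcal G(z)$. Then $f$ is monotone and $w_{n+1}=f(w_n)$. So $w_n=w_{n'}$ for some $n'<\rn(f)$.
\end{proof}
\end{corollary}

A \emph{graph game form} \cite[Definition 7]{pauly} defines a boolean function: the inputs declare which designated leaves are winning, and the outputs report who wins from designated starting vertices. Whatever the objective, this function is monotone. Conversely, a monotone circuit can be read as an acyclic graph game form \cite[Theorem 8]{pauly}. So Theorem \ref{theo:main} applies to forms of any size. Standard circuit constructions show that small forms already come close to it.

\begin{proposition}
\label{prop:circuit}
For $m\ge2$ there is an acyclic graph game form of size $O(m\log^2m)$ defining a function $f:\{0,1\}^m\to\{0,1\}^m$ with $\rn(f)\ge B$. There is also a parameterized reachability game of size $O(m\log^2m)$, with one counter and $m$ counter vertices, in which the least parameter value that is winning for Player 1 is $B-1$.
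\begin{proof}
Let $k=\lfloor m/2\rfloor$. The following rule cycles through all words with $k$ ones in colexicographic order. Replace the first occurrence of $10$ by $01$, and sort the bits to its left so that the ones come first. If $10$ does not occur, sort the whole word. With a sorting network \cite{batcher}, this takes $O(m\log^2m)$ gates. At the cost of doubling the size, all negations can be moved to the inputs.

On words with $k$ ones, $\neg z_i$ holds iff at least $k$ of the other bits are ones, as observed by Berkowitz. These $m$ threshold functions can be computed together by a monotone circuit of size $O(m\log^2m)$ \cite{valiant}. Substituting them for the negated inputs gives a monotone circuit whose function $f$ has a cycle $x_0,\ldots,x_{B-1}$.

The game is obtained as in \cite[Section 3]{pauly}. Input $i$ becomes a counter vertex. Its green edge leads to output $i$, and its red edge leads to a leaf that is winning iff $i\in x_0$. Then $w_n=f^n(x_0)$. At the starting vertex, Player 2 picks a counter vertex in $x_{B-1}$. So Player 1 wins iff $x_{B-1}\subseteq f^n(x_0)$, that is, iff $n\equiv B-1\pmod B$.
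\end{proof}
\end{proposition}

This answers \cite[Open Question 14]{pauly} up to the factor $O(\log^* m)$ whenever the permitted size is at least a suitable constant times $m\log^2m$. In that range the largest repetition number lies between $B$ and $O(B\log^* m)$, for reachability objectives, parity objectives, or any other type.

\section{Application to alternating automata}
\label{sec:automata}
Over a one-letter alphabet, determinizing a nondeterministic automaton with $m$ states requires $e^{\Theta(\sqrt{m\ln m})}$ states in the worst case \cite{chrobak}. Our main theorem gives the corresponding bound for alternating automata \cite{chandra} without negation. Such an automaton has the state set $[m]$, an initial state, a set $x_0$ of accepting states, and a positive boolean formula $\varphi_q$ over the states for each state $q$. The states in $x_0$ accept the empty word, and $q$ accepts $a^{n+1}$ iff the set of states accepting $a^n$ satisfies $\varphi_q$.

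\begin{corollary}
For $m\ge2$, every unary alternating automaton without negation that has $m$ states is equivalent to a deterministic automaton with $O(B\log^* m)$ states. Some such automata require at least $B$ deterministic states.
\begin{proof}
The formulas define a monotone function $f$, and $f^n(x_0)$ is the set of states accepting $a^n$. So the points of the orbit of $x_0$ serve as the states of a deterministic automaton.

For the lower bound, list the $\lfloor m/2\rfloor$-sets so that those containing the initial state come first, and repeat this list forever. By Observation \ref{obs:persist} this is the orbit of some such automaton. The characteristic sequence of its language is $(1^b0^{B-b})^\omega$ with $0<b<B$, whose least eventual period is $B$.
\end{proof}
\end{corollary}

\section{Conclusion}
An orbit of a monotone boolean function can be longer than any antichain, but only by a factor $O(\log^* m)$. To the same accuracy, this determines the parameter range that matters in games with one counter, and the cost of determinizing unary alternating automata without negation.

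The iterated logarithm enters at a single place. Proposition \ref{prop:growth} needs a constant number of full layers to produce one exponential increase of the gap, and our argument does not exclude that each of these layers has $\Omega(B)$ points. We have no construction exceeding $(1+O(1/m))B$, which leaves the following question.

\begin{question}
Is the largest repetition number of a monotone function on $\{0,1\}^m$ of order $O(B)$? Is it even $(1+o(1))B$?
\end{question}

\end{document}
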